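\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ME}{\mathrm{ME}}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Minimax model error for sparse indirect\\ multivariate response linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a $p$ by $q$ regression coefficient matrix can be estimated from $n$ jointly Normal observations when the inverse regression is sparse. Each predictor depends on at most $s$ responses, the inverse regression's error precision matrix and the response precision matrix have at most $d$ nonzero entries per column, and the spectra are bounded. Suppose that $q$, $s$ and $d$ are polynomially smaller than $p$, $q$ and $\sqrt{pq}$, respectively, and that $n$ is at most polynomial in $p$. We show that the minimax model error has order
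$$
\min\left\{q,\ \frac{ps\log p+d\sqrt{pq\log p}}{n}\right\}
$$
when $n\ge s^2d^2p/q$, and is within a factor of order $\sqrt{\log p}$ of this for smaller $n$. The error precision matrix can have on the order of $pd$ free entries, but it costs only about $d\sqrt{pq}$ parameters. We also construct an example in which the sparse indirect estimator of Molstad and Rothman, tuned above the noise level, misses the minimax rate by a factor of order at least $\sqrt{p/q}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A regression with many responses can have a dense coefficient matrix even though the regression of the predictors on the responses is sparse. Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb{R}^p\times\mathbb{R}^q$, where
\begin{equation}\label{model}
Y\sim N_q(0,\Sigma_{*YY}),\qquad (X\mid Y=y)\sim N_p(\eta_*'y,\Delta_*).
\end{equation}
Then $\E(Y\mid X)=\beta_*'X$, and Molstad and Rothman \cite{mr16} showed that
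\begin{equation}\label{identity}
\beta_*=\Delta_*^{-1}\eta_*'\Sigma_{*E},\qquad
\Sigma_{*E}^{-1}=\Sigma_{*YY}^{-1}+\eta_*\Delta_*^{-1}\eta_*'.
\end{equation}
Their indirect estimators substitute estimators of $\eta_*$, $\Delta_*^{-1}$ and $\Sigma_{*YY}^{-1}$ into \eqref{identity}. The sparse version, called $I_{L1}$, uses the lasso for the first and the graphical lasso for the other two. They compared estimators by model error,
$$
\ME(\hat\beta)=\|\Sigma_{*XX}^{1/2}(\hat\beta-\beta_*)\|_F^2,
$$
where $\Sigma_{*XX}$ is the covariance matrix of $X$. This is the excess mean squared error in predicting a new response.

When the parameters have bounded norms, their convergence rate bound says that the spectral norm error of $\hat\beta$ is at most of the order of the sum of the three plug-in errors. They remarked that the least accurate plug-in therefore limits the indirect estimator. Suppose that $\Delta_*^{-1}$ has $d$ nonzero entries per column. Its usual spectral norm rate $d\sqrt{\log p/n}$ \cite{clz16} then contributes $qd^2\log p/n$ to a bound on the model error. Using its Frobenius norm rate \cite{rblz08} instead gives $pd\log p/n$.

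We show that the unavoidable contribution is $d\sqrt{pq}/n$, logarithms aside, in the range of dimensions given in \eqref{growth} below. This is much smaller than both plug-in bounds when $d\gg\sqrt{p/q}\gg1$. We prove a lower bound for all estimators, and we obtain upper bounds by estimating the product $\Delta_*^{-1}\eta_*'$ directly. We also show that the smaller of the two plug-in bounds is actually incurred by $I_{L1}$ when its penalties exceed the noise level, so a sharper analysis of that estimator cannot close the gap.

\section{A class of sparse inverse regression models}
\subsection{Class definition}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the absolute entries, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Throughout, $1\le q\le p$, $p\ge3$, and $M\ge2$ is fixed. For positive integers $s$ and $d$, let $\mathcal P(s,d)$ be the set of distributions \eqref{model} for which
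\begin{enumerate}
\item each column of $\eta_*$ has at most $s$ nonzero entries, and $\|\eta_*\|\le M$;
\item $\Delta_*^{-1}$ and $\Sigma_{*YY}^{-1}$ have at most $d$ nonzero entries in each column, and have their eigenvalues in $[1/M,M]$.
\end{enumerate}
Our object of study is
$$
\mathcal R=\inf_{\hat\beta}\sup_{\mathcal P(s,d)}\E\,\ME(\hat\beta).
$$
In this class $\|\beta_*\|\le M^3$ and the eigenvalues of $\Sigma_{*XX}$ lie in $[1/M,M+M^3]$. Model error is therefore equivalent to squared Frobenius error, and the zero estimator has model error at most of order $q$. An unknown mean would not change our rates, because an orthogonal transformation removes it at the cost of one observation.

Our lower bound assumes that, for a fixed $\epsilon>0$,
\begin{equation}\label{growth}
q\le p^{1-\epsilon},\qquad s\le q\,p^{-\epsilon},\qquad d\le\sqrt{pq}\,p^{-\epsilon},\qquad p\ge p_0,
\end{equation}
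where $p_0$ is sufficiently large in terms of $M$ and $\epsilon$. The positive constants $c$ and $C$ may change at each appearance. They depend only on $M$, and on $\epsilon$ when \eqref{growth} is assumed.

\subsection{Related work}
The closest work is \cite{mr16}, which extends the univariate response method of Cook, Forzani and Rothman \cite{cfr13}. Products of a precision matrix with a vector or matrix have been targeted directly in \cite{cl11,mr18}. The theory there exploits sparsity of the product, which we do not assume.

For the sum of a $d$-sparse vector of $p$ Normal means with unit variances, the minimax rate is $d^2\log(1+p/d^2)$ \cite{cl04,cct17}. Xie and Huang \cite{xh25} treat one linear functional with general loadings, and we follow them in handling large loadings by plug-in. Collier and Dalalyan \cite{cd17} study a vector of sums under group sparsity. In our problem, $q$ functionals of each row of a precision matrix share one sparsity budget. Our lower bound combines the sparse mixtures of this literature with Fano's inequality and the row-by-row conditioning of Cai and Zhou \cite{cz12}.

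Our upper bounds use the familiar slow rate for projection onto a linear image of an $L_1$ ball \cite{rwy11,ntz13}, gradient steps with geometrically growing batches \cite{fs12}, and the debiased precision matrix of Jankov\'a and van de Geer \cite{jv15}. We are not aware of an earlier appearance of the rate $d\sqrt{pq\log p}/n$ or of the layered projection in Section \ref{sec:layer}.

\section{Minimax analysis}\label{sec:minimax}
Define
$$
\psi=\min\left\{q,\ \frac{ps\log p+d\sqrt{pq\log p}}{n}\right\}.
$$

\begin{prop}\label{prop:lower}
If \eqref{growth} holds, then $\mathcal R\ge c\psi$ for every $n$.
\end{prop}

\begin{prop}\label{prop:upper}
(i) For all $n$, $s$, $d$ and $q\le p$, the estimator of Section \ref{sec:grad} satisfies
$$
\sup_{\mathcal P(s,d)}\E\,\ME(\hat\beta)\le C\min\left\{q,\ \frac{(ps+d\sqrt{pq})\log(np)}{n}\right\}.
$$
(ii) If \eqref{growth} holds and $s^2d^2p/q\le n\le p^{1/\epsilon}$, the estimator of Section \ref{sec:layer} satisfies $\sup_{\mathcal P(s,d)}\E\,\ME(\hat\beta)\le C\psi$.
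\end{prop}

The proofs are in Appendix \ref{proofs}. Under the conditions of part (ii), which allow $n\ll q\ll p$, the minimax risk has exact order $\psi$. For smaller $n$, under \eqref{growth}, we leave a gap of order $\sqrt{\log p}$.

These results also locate the point at which sparsity of $\Delta_*^{-1}$ stops helping. For $n\ge2p+2$, least squares has expected model error ${\rm tr}(\Sigma_{*E})p/(n-p-1)$, which has order $pq/n$. Proposition \ref{prop:upper} improves on this, logarithms aside, whenever $s\ll q$ and $d\ll\sqrt{pq}$. If $d\ge\sqrt{pq}$, $p^\epsilon\le q\le p^{1-\epsilon}$ and $p\ge p_0$, then Proposition \ref{prop:lower} and the nesting of the classes show that no estimator improves on least squares uniformly by more than a factor $Cp^\epsilon$.

The difficult models have a simple form. Take an integer $m$ with $qm\le p/2$ and put $p_1=p-qm$. The first $p_1$ predictors are independent of $Y$. The others form $q$ blocks of size $m$, one for each response. With $U=m^{-1/2}I_q\otimes 1_m$ and $H\in\mathbb{R}^{p_1\times qm}$, set
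\begin{equation}\label{block}
\Sigma_{*YY}=I,\quad
\eta_*'=\begin{pmatrix}0\\U\end{pmatrix},\quad
\Delta_*^{-1}=\begin{pmatrix}I&-H\\-H'&I\end{pmatrix},
\quad\text{so that}\quad
\beta_*=\frac12\begin{pmatrix}-HU\\U\end{pmatrix}.
\end{equation}
We call $H$ \emph{admissible} if $\|H\|\le1/2$ and its rows and columns have at most $d-1$ nonzero entries. The model then belongs to $\mathcal P(1,d)$.

To see where the rate comes from, take $m$ of order $p/q$. A row of $H$ can place about $\sqrt m$ entries of size $n^{-1/2}$ in a block without being detected. Together they move one entry of $\beta_*$ by about $n^{-1/2}$. Each row can do this in about $d/\sqrt m$ blocks, which gives a total squared error of order $pd/(n\sqrt m)$, or $d\sqrt{pq}/n$.

\section{Estimators that attain the upper bounds}
\subsection{Pilot estimators and the final step}\label{sec:pilot}
Let $L=\log(np)$, $n_0=\lfloor n/3\rfloor$ and $\delta=\sqrt{L/n_0}$, and take three disjoint subsamples of size $n_0$. Let $\Pi_{\mathcal C}$ denote Frobenius projection onto a closed convex set $\mathcal C$. The constants below are sufficiently large and are chosen in their order of appearance. We return $\hat\beta=0$ if $n<C(s+d)L$ or if a constraint set is empty. The estimators use $s$, $d$ and $M$; we do not address adaptation. Every step is an explicit operation or a convex program.

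With the data matrices $\mathbb X$ and $\mathbb Y$ of the first subsample, compute
\begin{equation}\label{lasso}
\hat\eta=\argmin_{\eta\in\mathbb{R}^{q\times p}}\Big\{\|\mathbb X-\mathbb Y\eta\|_F^2+\sum_{j=1}^p\lambda_j\|\eta_{\cdot j}\|_1\Big\}
\end{equation}
with $\lambda_j=Cn_0\delta$. Let $\hat A$ be any $p$ by $q$ matrix with $\|\hat A\|\le M$ whose rows $\hat a_j$ satisfy $\|\hat a_j-\hat\eta_{\cdot j}\|\le C\sqrt s\,\delta$. We call $X-\hat AY$ the residual.

Let $S$ be the second moment matrix of the residuals in the second subsample, and put
\begin{equation}\label{cglasso}
\hat\Omega=\argmin_{M^{-1}I\preceq W\preceq MI}\{{\rm tr}(SW)-\log\det W+C\delta\|W\|_1\}.
\end{equation}
Define $\hat\Sigma_{YY}^{-1}$ in the same way from the responses in that subsample.

Sections \ref{sec:grad} and \ref{sec:layer} each give an estimator $\hat B$ of $B_*=\Delta_*^{-1}\hat A$. Given $\hat B$, let $\hat\Sigma_E^{-1}$ be the projection of $\hat\Sigma_{YY}^{-1}+\hat A'\hat B$ onto the symmetric matrices with eigenvalues at least $1/M$. Our estimator $\hat\beta$ is the projection of $\hat B\hat\Sigma_E$ onto $\{\beta:\|\beta\|\le M^3\}$.

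\subsection{A projected gradient estimator}\label{sec:grad}
Form $\check\Omega$ from $\hat\Omega$ by keeping the $d$ entries of largest magnitude in each column. Define
$$
|W|_{\hat A}=\sum_{i,j}|W_{ij}|\,\|\hat a_j\|,\qquad \rho=C\delta\sqrt{pqd(d+s)},
$$
$$
\mathcal C=\{W\hat A:\ |W-\check\Omega|_{\hat A}\le\rho,\ \|W\hat A\|\le M^2\}.
$$
Put $\alpha=1/(5M^3)$ and $\kappa=1-\alpha/M$. Let $T$ be the largest integer with $(1-\kappa)\kappa^{T-1}n_0\ge2L$. From the third subsample take disjoint batches of sizes $n_t=\lfloor(1-\kappa)\kappa^{T-t}n_0\rfloor$, with residual second moment matrices $S_t$. Starting at $B_0=0$, compute
$$
B_t=\Pi_{\mathcal C}\{B_{t-1}-\alpha(S_tB_{t-1}-\hat A)\},\qquad t=1,\ldots,T,
$$
and set $\hat B=B_T$.

\subsection{A layered estimator}\label{sec:layer}
Let $e_j$ be the $j$th coordinate vector. As in \cite{cll11}, let $\tilde\omega_j$ minimize $\|w\|_1$ subject to $\|Sw-e_j\|_\infty\le C\delta$. Let $W$ be any symmetric matrix such that, for all $j$,
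$$
\|We_j-\tilde\omega_j\|\le C\sqrt d\,\delta,\qquad\|We_j-\tilde\omega_j\|_1\le Cd\delta.
$$
With $\tilde S$ the residual second moment matrix of the third subsample, put $Z=\sqrt{n_0}(2W-W\tilde SW)$.

We cut the entries of $Z$ into layers. For this estimator let $T=\lceil C\sqrt L\rceil$, and define
$$
f_\tau(x)={\rm sign}(x)\min\{(|x|-\tau)_+,1\}\quad(\tau=0,\ldots,T-1),\qquad f_T(x)={\rm sign}(x)(|x|-T)_+.
$$
These functions sum to $x$, and we apply them entrywise. Let $V$ be $\hat A$ with the rows of norm greater than $L^{-2}$ replaced by zero, and let $\mathcal D=\{FV:\max_j\|Fe_j\|_1\le2d\}$. Set
$$
\hat B=W(\hat A-V)+n_0^{-1/2}\Big[\sum_{\tau=0}^{T-1}\Pi_{\mathcal D}\{f_\tau(Z)V\}+f_T(Z)V\Big].
$$
The signal in each projected layer has bounded entries, while the noise decreases geometrically with $\tau$. This is what saves the factor $\sqrt{\log p}$.

\section{An example where plug-in estimation is suboptimal}
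The estimator $I_{L1}$ computes \eqref{lasso} from all $n$ observations, which we leave uncentered because the mean is known. It estimates $\Delta_*^{-1}$ by
\begin{equation}\label{glasso}
\argmin_{W\succ0}\Big\{{\rm tr}(SW)-\log\det W+\gamma\sum_{i\ne j}|W_{ij}|\Big\}
\end{equation}
with $S=(\mathbb X-\mathbb Y\hat\eta)'(\mathbb X-\mathbb Y\hat\eta)/n$. It substitutes these, and a positive definite estimator of $\Sigma_{*YY}^{-1}$, into \eqref{identity}. We also consider the part oracle estimator $\hat\beta_\gamma$ that knows $\eta_*$ and $\Sigma_{*YY}$ and computes \eqref{glasso} from the true errors $\mathbb X-\mathbb Y\eta_*$.

\begin{prop}\label{prop:plug}
Suppose that $2\le d\le q\le p/2$ and that $q$ exceeds a sufficiently large constant.

(i) If $n\ge d^2\log p$, there is a model in $\mathcal P(1,d)$ under which, with probability at least $1/2$,
$$
\ME(I_{L1})\ge c\min(qd^2,pd)\frac{\log p}{n}
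$$
for all tuning parameters with $\min_j\lambda_j\ge C\sqrt{n\log p}$ and $\gamma\ge C\sqrt{\log p/n}$.

(ii) If $n\ge p^5$, there is a model in $\mathcal P(1,d)$ under which, with probability at least $1/2$,
$$
\inf_{\gamma\ge0}\ME(\hat\beta_\gamma)\ge c\min(qd^2,pd)/n.
$$
\end{prop}

The proof is in Appendix \ref{proofs}. If $d\ge p/q$ and $n$ is polynomial in $p$, the bound in part (i) exceeds that of Proposition \ref{prop:upper}(i) by a factor of order at least $\sqrt{p/q}$. For instance, take $s=1$, $q=p^{0.8}$, $d=p^{0.2}$ and $n=\lceil d^2\log p\rceil$. With the tuning in part (i), $I_{L1}$ has model error at least $cq$, the order achieved by the zero estimator. The projected gradient estimator has expected model error at most $Cqp^{-0.1}$.

Cross-validation may select smaller penalties than part (i) covers. Part (ii) shows that, for the part oracle estimator in large samples, a polynomial loss persists under every choice of $\gamma$.

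\appendix
\section{Appendix}
\subsection{Proofs}\label{proofs}
We write $A=\eta_*'$ and $\Omega=\Delta_*^{-1}$, and we use four standard facts.

\begin{list}{}{}
\item[(F1)] \emph{Bernstein's inequality.} Let $\ell\ge\log p$. Consider an average of $k\ge\ell$ independent copies of a product of two centered jointly Normal variables with variances at most $C$. It deviates from its mean by more than $C\sqrt{\ell/k}$ with probability at most $e^{-10\ell}$. The expected maximum of $p^2$ such absolute deviations is at most $C\sqrt{\ell/k}$.

\item[(F2)] \emph{Matrix Chernoff inequality} \cite[Theorem 5.1.1]{tropp15}. If $H$ has independent rows in $\mathbb{R}^k$ with squared norms at most $r$, then $\E\|H\|^2\le2\|\E H'H\|+r\log k$.

\item[(F3)] \emph{Fano's inequality} \cite{dw13}. Let $\sigma$ be uniform on a product of $N$ alphabets of size $k\ge16$. Suppose that, given any $\sigma$, the law of the data has Kullback--Leibler divergence at most $K$ from one fixed law. Then any estimator of $\sigma$ is wrong in more than $N/2$ coordinates with probability at least $1-4(K+\log2)/(N\log k)$. Here we have used that a fixed guess is right in at least $N/2$ coordinates with probability at most $2^Nk^{-N/2}\le k^{-N/4}$.

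\item[(F4)] \emph{Lasso with a Normal design} \cite{brt09,rwy10}. In $\mathcal P(s,d)$, if $n_0\ge CsL$, the estimator of Section \ref{sec:pilot} satisfies $\max_j\|\hat\eta_{\cdot j}-\eta_{*\cdot j}\|\le C\sqrt s\,\delta$ with probability at least $1-C/(np)$.
\end{list}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $\ell=\log p$, and let $c_0>0$ be sufficiently small in terms of $\epsilon$. It suffices to prove the bounds $c\min(q,ps\ell/n)$ and $c\min(q,d\sqrt{pq\ell}/n)$ separately, in squared Frobenius loss.

\emph{Step 1: the cost of $\eta_*$.} Take $\Delta_*=I$ and $\Sigma_{*YY}=I$, so that $\beta_*=\beta(A)=A(I+A'A)^{-1}$. We have
$$
\beta(A)-\beta(\tilde A)=(A-\tilde A)(I+A'A)^{-1}+\beta(\tilde A)(\tilde A'\tilde A-A'A)(I+A'A)^{-1}.
$$
If $\|A\|,\|\tilde A\|\le1/4$, the Frobenius norm of this difference is at least $(16/17-1/8)\|A-\tilde A\|_F\ge\|A-\tilde A\|_F/2$.

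Form $s$ disjoint groups of $J=\lfloor q/s\rfloor$ columns. Independently for each row of $A$ and each group, choose a column and a sign uniformly and place $\pm\mu$ there, where $\mu^2=c_0\min\{\ell/n,q/(ps)\}$. The other entries are zero. By (F2), $\E\|A\|^2\le2p\mu^2/J+s\mu^2\ell\le5c_0$, so $\|A\|\le1/4$ with probability at least $0.9$. The divergence from the model with $A=0$ is $n\|A\|_F^2/2\le c_0ps\ell/2$.

Given $\hat\beta$, decode by choosing the nearest $\beta(A)$ among the possible $A$ with $\|A\|\le1/4$. Since $2J\ge p^\epsilon$, (F3) shows that more than half of the $ps$ choices are decoded wrongly with probability at least $0.9$. Each wrong choice adds at least $2\mu^2$ to the squared distance between the true and decoded $A$. Hence, with probability at least $0.8$, the model is in $\mathcal P(s,d)$ and $\|\hat\beta-\beta_*\|_F^2\ge ps\mu^2/16$. This proves the first bound. It implies the second when $d<10\sqrt{p\ell/q}$, so we now assume that $d\ge10\sqrt{p\ell/q}$.

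\emph{Step 2: a prior on $H$.} Set
$$
g=\Big\lfloor\tfrac12\sqrt{p/(q\ell)}\Big\rfloor,\quad
t=\Big\lfloor\tfrac12\sqrt{p\ell/q}\Big\rfloor,\quad
b=\Big\lfloor\frac{d}{20t}\Big\rfloor,\quad
J=\Big\lfloor\frac qb\Big\rfloor,\quad
\mu^2=\frac{c_0}{\max(n,dt)}.
$$
By \eqref{growth} and the assumption on $d$,
$$
g\ge p^{\epsilon/3},\quad t/g\le2\ell,\quad p/5\le qtg\le p/4,\quad b\ge\max\{1,d/(40t)\},\quad J\ge\max\{p^\epsilon,q/(2b)\}.
$$
Use \eqref{block} with $m=tg$. Divide each block into $t$ cells of size $g$, and form $b$ disjoint groups of $J$ blocks. Generate the rows of $H$ independently as follows. In each group choose a block and a sign uniformly. These $b$ choices form the \emph{label} of the row. In every cell of a chosen block, choose one position uniformly and place $\mu$ there with the block's sign. All choices are independent, and the other entries are zero.

Each row has $bt\le d/20$ nonzero entries. The number in a column is binomial with mean at most $p_1/(Jg)\le10bt\le d/2$. Since $d\ge p^{\epsilon/2}$, the probability that some column has more than $d-1$ is at most $pe^{-cd}$, which is small.

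Because of the random signs, the second moment matrix of a row is block diagonal. Its norm is at most $\mu^2J^{-1}(1/g+m/g^2)\le2\mu^2t/(Jg)$. Thus $\|\E H'H\|\le dt\mu^2\le c_0$, and (F2) gives $\E\|H\|^2\le2c_0+bt\mu^2\ell\le3c_0$. It follows that $H$ is admissible with probability at least $0.9$.

\emph{Step 3: one row given the others.} Fix $i$, write $h$ for row $i$, and let $H_0$ be $H$ with this row replaced by zero. Condition on a value of $H_0$ with $\|H_0\|\le1/2$, and put $G=(I-H_0'H_0)^{-1}$, so that $\|G\|\le4/3$. Let $\Omega_h$ be the error precision matrix and $\phi_h$ the density of one observation when row $i$ equals $h$. Then $\Omega_h$ is affine in $h$, and $\det\Omega_h=(1-h'Gh)\det\Omega_0$.

For two possible rows $h$ and $\tilde h$, put $x=h'Gh$, $y=\tilde h'G\tilde h$ and $z=h'G\tilde h$. Each has absolute value at most $w=2bt\mu^2\le1/8$. In particular $\Omega_h$, $\Omega_{\tilde h}$ and $\Omega_{h+\tilde h}$ are positive definite. The Gaussian integral gives
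\begin{equation}\label{affinity}
\left(\int\frac{\phi_h\phi_{\tilde h}}{\phi_0}\right)^n
=\left\{\frac{(1-x)(1-y)}{1-x-y-2z}\right\}^{n/2}
\le(1+4|z|+2w^2)^{n/2}\le\exp(2n|z|+c_0^2b),
\end{equation}
where the last step uses $nw^2\le4c_0^2b^2t/d\le c_0^2b$.

Now fix the label and write $h=\mu(a+\zeta)$, where $\mu a$ is the conditional mean of $h$. Then $\Lambda=\|a\|^2=bt/g\le2b\ell$ and $\|\zeta\|^2\le bt$. For a bounded variable $\xi$ we have $\log\E e^{\xi-\E\xi}\le\E(e^\xi-1-\xi)\le\E(\xi^2e^{|\xi|})$. Independence across cells therefore gives, for every vector $v$,
\begin{equation}\label{mgf}
{\rm var}(v'\zeta)\le\|v\|^2/g,\qquad \log\E e^{v'\zeta}\le g^{-1}\|v\|^2e^{\|v\|_\infty}.
\end{equation}

Call $\zeta$ \emph{typical} if $|a'G\zeta|\le\Lambda$ and $\|G\zeta\|_\infty\le24/\epsilon$. By Chebyshev's inequality, the first condition fails with probability at most $2/(bt)$. For $v=\pm\frac14(\log g)Ge_j$, the second bound in \eqref{mgf} is at most $g^{-2/3}\log^2g\le1$. The second condition therefore fails with probability at most $2epg^{-6/\epsilon}\le2e/p$. So $\zeta$ is typical with probability at least $0.9$.

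Let $\tilde h=\mu(a+\tilde\zeta)$ be an independent row with the same label. If both are typical, then $2n|z|\le8c_0\Lambda+2c_0|\zeta'G\tilde\zeta|$. For a fixed typical $\tilde\zeta$, the vectors $v=\pm2c_0G\tilde\zeta$ satisfy $\|v\|_\infty\le1$ and $\|v\|^2\le8c_0^2bt$. By \eqref{mgf},
$$
\E_\zeta\exp(2c_0|\zeta'G\tilde\zeta|)\le2\exp(24c_0^2\Lambda).
$$
Let $\bar P$ be the law of the sample given the label and given that $\zeta$ is typical, and let $P_0$ be its law when $h=0$. Averaging \eqref{affinity} over typical pairs yields
$$
{\rm KL}(\bar P,P_0)\le\log\int\frac{(d\bar P)^2}{dP_0}
\le\log\frac{2}{0.81}+8c_0\Lambda+24c_0^2\Lambda+c_0^2b\le1+Cc_0b\ell.
$$
Apply (F3) with $N=b$ and $k=2J$. Under the conditioned prior, any decoder gets more than $b/2$ coordinates of the label wrong with probability at least $0.9$. Under the original prior, it does so with probability at least $0.8$.

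\emph{Step 4: summing over rows.} Row $i$ of $\beta_*$ is $-h'U/2$. It is determined by the label and has $b$ nonzero entries $\pm\nu/2$, where $\nu^2=\mu^2t/g$. Labels that differ in more than $b/2$ coordinates give rows at squared distance at least $b\nu^2/4$. Decode by the nearest row. Step 3 then shows that, given $\|H_0\|\le1/2$, row $i$ of $\hat\beta$ has squared error at least $b\nu^2/16$ with probability at least $0.8$.

Admissibility of $H$ implies $\|H_0\|\le1/2$. The probability that $H$ is admissible and this error occurs is thus at least $0.8\times0.9-0.1>1/2$. Summing over $i$, the maximum risk over admissible $H$ is at least
$$
p_1b\nu^2/32\ge c\,pd\mu^2/g\ge c\min\{d\sqrt{pq\ell}/n,\ q\}.\qedhere
$$
\end{proof}

The layered estimator requires a concentration inequality for dependent Normal variables.

\begin{lem}\label{lem:layer}
Let $\xi\sim N_p(0,\Psi)$ with $\Psi\preceq\sigma^2I$. Let $f$ be odd, $1$-Lipschitz and zero on $[-\tau,\tau]$, where $\tau\ge0$. There is a constant $C$, depending only on $\sigma$, such that for all $a\in\mathbb{R}^p$ and $x>0$,
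$$
\Pr\Big\{\Big|\sum_la_lf(\xi_l)\Big|>C\big(e^{-2\tau}\|a\|\sqrt x+\|a\|_\infty x\big)\Big\}\le2e^{-x}.
$$
\end{lem}

\begin{proof}
Discard the coordinates with zero variance. The Maurey--Pisier inequality \cite{pisier86} states that $\E e^{F-\E F}\le\E\exp(\pi^2\|\nabla F\|^2/8)$ for a Lipschitz function $F$ of a standard Normal vector. Apply it to $F=\theta\sum_la_lf(\xi_l)$, which has mean zero. Almost everywhere $f'(u)^2\le\chi(u)$, where $\chi(u)=(|u|-\tau+1)_+$. With $b_l=\pi^2\sigma^2\theta^2a_l^2/8$ and $\xi_0\sim N(0,\sigma^2)$,
$$
\E e^F\le\E\exp\Big\{\sum_lb_l\chi(\xi_l)\Big\}\le\prod_l\E e^{b_l\chi(\xi_0)}.
$$
The second inequality is Jensen's: the integrand is convex in $\xi$, and adding an independent $N_p(0,\sigma^2I-\Psi)$ vector makes the coordinates independent. If $b_l\le1$, then
$$
\E e^{b_l\chi(\xi_0)}-1\le b_l\E\{e^{\chi(\xi_0)}-1\}\le b_l\E e^{4(|\xi_0|-\tau+1)}\le Cb_le^{-4\tau}.
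$$
Hence $\log\E e^F\le Ce^{-4\tau}\theta^2\|a\|^2$ whenever $|\theta|\,\|a\|_\infty\le c$. Chernoff's bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The model error of $\hat\beta$ never exceeds $Cq$. This proves part (i) when $n<C(s+d)L$, a case that does not arise in part (ii). It also allows us to discard events of probability at most $C/(np)$. We say that their complements have \emph{high probability}. For a closed convex set $\mathcal C$ containing $B$, we will use
\begin{equation}\label{proj}
\|\Pi_{\mathcal C}(Z)-B\|_F^2\le\langle\Pi_{\mathcal C}(Z)-B,\ Z-B\rangle,
\end{equation}
together with the fact that $r^2\le ru+v$ implies $r^2\le u^2+2v$.

\emph{Step 1: the pilots.} By (F4), with high probability $A$ satisfies the constraints that define $\hat A$. Condition on such a first subsample. Then $D=A-\hat A$ has rows of norm at most $C\sqrt s\,\delta$, and $\|D\|\le2M$. The residuals in the other subsamples are independent $N_p(0,\bar\Delta)$ vectors, where $\bar\Delta=\Delta_*+D\Sigma_{*YY}D'$, and
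\begin{equation}\label{resid}
M^{-1}I\preceq\bar\Delta\preceq5M^3I,\qquad
\|\bar\Delta-\Delta_*\|_F^2\le Cps\delta^2,\qquad
\|\bar\Delta-\Delta_*\|_\infty\le Cs\delta^2.
\end{equation}

By (F1), with high probability $\|S-\bar\Delta\|_\infty$ is at most the penalty level in \eqref{cglasso}. The function $-\log\det$ is $M^{-2}$-strongly convex on the constraint set, and $\Omega$ has at most $pd$ nonzero entries. Comparing the objective at $\hat\Omega$ and $\Omega$, as in \cite{rblz08}, gives
$$
\frac{\|\hat\Omega-\Omega\|_F^2}{2M^2}
\le\langle\Delta_*-S,\hat\Omega-\Omega\rangle+C\delta(\|\Omega\|_1-\|\hat\Omega\|_1)
\le\big(C\delta\sqrt{pd}+\|\bar\Delta-\Delta_*\|_F\big)\|\hat\Omega-\Omega\|_F.
$$
The same argument applies to the responses. With high probability, therefore,
\begin{equation}\label{pilots}
\|\hat\Omega-\Omega\|_F^2\le Cp(d+s)\delta^2,\qquad
\|\hat\Sigma_{YY}^{-1}-\Sigma_{*YY}^{-1}\|_F^2\le Cqd\delta^2.
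\end{equation}

\emph{Step 2: reduction to $B_*$.} We have $\hat B-\Omega A=\hat B-B_*-\Omega D$, and by \eqref{identity},
\begin{align*}
\hat\Sigma_{YY}^{-1}+\hat A'\hat B-\Sigma_{*E}^{-1}&=(\hat\Sigma_{YY}^{-1}-\Sigma_{*YY}^{-1})+\hat A'(\hat B-\Omega A)-D'\Omega A,\\
\hat B\hat\Sigma_E-\beta_*&=(\hat B-\Omega A)\hat\Sigma_E+\beta_*(\Sigma_{*E}^{-1}-\hat\Sigma_E^{-1})\hat\Sigma_E.
\end{align*}
The two final projections do not increase the Frobenius errors, and $\|\hat\Sigma_E\|\le M$. Hence
\begin{equation}\label{reduce}
\ME(\hat\beta)\le C\|\hat B-B_*\|_F^2+C(ps+qd)\delta^2.
\end{equation}

\emph{Step 3: part (i).} Condition also on a second subsample for which \eqref{pilots} holds. Each column of $\check\Omega$ is a best $d$-sparse approximation to that of $\hat\Omega$, so $\|\check\Omega-\Omega\|_F\le2\|\hat\Omega-\Omega\|_F$. The columns of $\check\Omega-\Omega$ are $2d$-sparse, so
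$$
|\check\Omega-\Omega|_{\hat A}\le\sqrt{2d}\,\|\check\Omega-\Omega\|_F\|\hat A\|_F\le\rho.
$$
Thus $B_*\in\mathcal C$. For $t\ge1$ we can write $B_t-B_*=F\hat A$ with $|F|_{\hat A}\le2\rho$, and so
$$
|\langle B_t-B_*,(S_t-\bar\Delta)B_{t-1}\rangle|\le\xi_t,\qquad
\xi_t=2\rho\max_{i,\,j:\hat a_j\ne0}\frac{|e_i'(S_t-\bar\Delta)B_{t-1}\hat a_j|}{\|\hat a_j\|}.
$$
The matrix $B_{t-1}$ is independent of $S_t$ and has norm at most $M^2$, and $n_t\ge L$. By (F1), $\E\xi_t\le C\rho\delta\kappa^{-(T-t)/2}$.

Put $r_t=\|B_t-B_*\|_F$. Since $\hat A=\Delta_*B_*$,
$$
S_tB_{t-1}-\hat A=\bar\Delta(B_{t-1}-B_*)+(\bar\Delta-\Delta_*)B_*+(S_t-\bar\Delta)B_{t-1}.
$$
Also $\|I-\alpha\bar\Delta\|\le\kappa$. Now \eqref{proj} and \eqref{resid} give $r_t^2\le r_t(\kappa r_{t-1}+C\sqrt{ps}\,\delta)+\xi_t$, whence
$$
r_t^2\le\kappa r_{t-1}^2+Cps\delta^2+2\xi_t.
$$
We have $r_0^2\le M^4q$, $\kappa^T\le C\delta^2$ and $\sum_{t\le T}\kappa^{(T-t)/2}\le C$. Iterating gives
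$$
\E r_T^2\le C(q\delta^2+ps\delta^2+\rho\delta)\le C(ps+d\sqrt{pq})\delta^2,
$$
because $\sqrt{pqd(d+s)}\le d\sqrt{pq}+ps+qd$ and $q\le p$. With \eqref{reduce}, this proves part (i).

\emph{Step 4: the expansion of $Z$.} Under the assumptions of part (ii), $L\le C\log p$ and
\begin{equation}\label{small}
sd\delta\le C\sqrt{Lq/p}\le C\sqrt L\,p^{-\epsilon/2}.
\end{equation}
Let $\omega_j=\Omega e_j$, so that $\|\omega_j\|_1\le M\sqrt d$. By (F1) and \eqref{resid}, with high probability $\|S\omega_j-e_j\|_\infty\le C\delta+Cs\sqrt d\,\delta^2\le C\delta$ for every $j$. Then $\omega_j$ is feasible, so $v=\tilde\omega_j-\omega_j$ satisfies $\|v\|_1\le2\sqrt d\|v\|$ and
$$
M^{-1}\|v\|^2\le v'Sv+v'(\bar\Delta-S)v\le C\delta\|v\|_1+C\delta\|v\|_1^2.
$$
As $d\delta$ is small, this gives $\|v\|\le C\sqrt d\,\delta$ and $\|v\|_1\le Cd\delta$. Hence $\Omega$ satisfies the constraints that define $W$. Condition on such a second subsample. The matrix $\Xi=W-\Omega$ is symmetric, so
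$$
\max_j\|\Xi e_j\|\le C\sqrt d\,\delta,\qquad\|\Xi\|\le\max_j\|\Xi e_j\|_1\le Cd\delta,\qquad\max_j\|We_j\|_1\le C\sqrt d.
$$

Put $\Gamma=W\bar\Delta W$, whose eigenvalues lie in $[c,C]$, and $\hat\Gamma=W\tilde SW$. Since $2W-W\Delta_*W=\Omega-\Xi\Delta_*\Xi$, we have $Z=\sqrt{n_0}\,\Omega+N+R+Q$, where
\begin{align*}
N_{ij}&=-\sqrt{n_0}\,(\hat\Gamma_{ij}-\hat\Gamma_{ii}\Gamma_{ij}/\Gamma_{ii}),\qquad
R=-\sqrt{n_0}\,W(\bar\Delta-\Delta_*)W,\\
Q_{ij}&=-\sqrt{n_0}\,\{(\Xi\Delta_*\Xi)_{ij}+(\hat\Gamma_{ii}/\Gamma_{ii}-1)\Gamma_{ij}\}.
\end{align*}
The matrix $R$ is fixed by our conditioning. From \eqref{resid} and \eqref{small},
\begin{equation}\label{remainders}
\|R\|_\infty\le Csd\delta\sqrt L\le1,\qquad\|R\|_F^2\le CpsL,\qquad
\E\|Q\|_F^2\le Cn_0pd^3\delta^4+Cp\le C(qdL^2+p).
\end{equation}

The matrix $\hat\Gamma$ is the second moment matrix of $n_0$ independent $N_p(0,\Gamma)$ vectors. Given their $i$th coordinates, row $i$ of $N$ is centered Normal with covariance $\hat\Gamma_{ii}(\Gamma-\Gamma e_ie_i'\Gamma/\Gamma_{ii})$. This is at most $CI$ on the event $\mathcal A_i=\{\hat\Gamma_{ii}\le2\Gamma_{ii}\}$, which fails with probability at most $e^{-cn_0}$.

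Let $v_j$ be row $j$ of $V$. The vector $a=Vv_j$ has $\|a\|\le M\|v_j\|$ and $\|a\|_\infty\le L^{-2}\|v_j\|$. Apply Lemma \ref{lem:layer} conditionally to each row of $N$, with $x=10L$, and take a union bound. Together with the Normal tail bound, this gives an event $\mathcal A\subset\bigcap_i\mathcal A_i$ of high probability on which $\|N\|_\infty\le T-1$ and
\begin{equation}\label{noise}
|\{f_\tau(N)VV'\}_{ij}|\le C\|v_j\|(e^{-2\tau}\sqrt L+L^{-1})\qquad\text{for all }i,\ j\text{ and }\tau<T.
\end{equation}

\emph{Step 5: part (ii).} Write $f_\tau(Z)=F_\tau+f_\tau(N)+R_\tau+Q_\tau$, where
\begin{align*}
F_\tau&=f_\tau(\sqrt{n_0}\,\Omega+N+R)-f_\tau(N+R),\\
R_\tau&=f_\tau(N+R)-f_\tau(N),\qquad Q_\tau=f_\tau(Z)-f_\tau(Z-Q).
\end{align*}
Then $\sum_{\tau=0}^TF_\tau=\sqrt{n_0}\,\Omega$ and $\|Q_\tau\|_F\le\|Q\|_F$. Since $\|R\|_\infty\le1$, we have $|(R_\tau)_{ij}|\le|R_{ij}|\,1(|N_{ij}|\ge\tau-1)$. The conditional Normal tail bound on $\mathcal A_i$ gives $\E(\|R_\tau\|_F^21_{\mathcal A})\le Ce^{-2\tau}psL$.

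For $\tau<T$, the entries of $F_\tau$ are bounded by $2$ and vanish wherever those of $\Omega$ do. Hence $F_\tau V\in\mathcal D$. Put $r_\tau=\|\Pi_{\mathcal D}\{f_\tau(Z)V\}-F_\tau V\|_F$. By \eqref{proj},
$$
r_\tau^2\le4d\sum_j\max_i|\{f_\tau(N)VV'\}_{ij}|+Mr_\tau\|R_\tau+Q_\tau\|_F.
$$
Using \eqref{remainders}, \eqref{noise} and $\sum_j\|v_j\|\le M\sqrt{pq}$, we obtain
$$
\E(r_\tau^21_{\mathcal A})\le Ce^{-2\tau}(d\sqrt{pqL}+psL)+C(d\sqrt{pq}/L+qdL^2+p).
$$
On $\mathcal A$ we have $f_T(N)=R_T=0$. So $r_T=\|f_T(Z)V-F_TV\|_F\le M\|Q\|_F$ obeys the same bound. Minkowski's inequality and $(T+1)^2\le CL$ yield
$$
\E\Big\{\Big(\sum_{\tau=0}^Tr_\tau\Big)^21_{\mathcal A}\Big\}\le C(d\sqrt{pqL}+psL+qdL^3).
$$

Finally, $\hat A-V$ has at most $M^2qL^4$ nonzero rows and has norm at most $M$. It follows that $\|\Xi(\hat A-V)\|_F^2\le CqdL^5/n_0$. We have
$$
\|\hat B-B_*\|_F\le\|\Xi(\hat A-V)\|_F+n_0^{-1/2}\sum_{\tau=0}^Tr_\tau,
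$$
and $qdL^5\le d\sqrt{pq}$ by \eqref{growth}. Part (ii) now follows from \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plug}]
Use \eqref{block} with $m=\lfloor\min(d,p/q)/2\rfloor$. Put $q_1=\lfloor q/2\rfloor$ and $b=\lfloor d/(2m)\rfloor$, so that $1\le b\le q_1$. Let $O$ be a $q_1$ by $q_1$ circulant matrix of zeros and ones with $b$ ones in each row. Let $H$ have upper left block $\mu\,O\otimes1_m1_m'$ and be zero elsewhere. Then $HUU'=H$, and the number of nonzero entries of $H$ is
$$
K=q_1bm^2\ge c\min(qd^2,pd).
$$
If $0<\mu\le1/d$, the row and column sums of $H$ are at most $1/2$, and $H$ is admissible. Subscripts $1$ and $2$ will refer to the two sets of predictors in \eqref{block}. The Neumann series for $\Delta_{*12}=(I-HH')^{-1}H$ shows that $H_{ij}\le(\Delta_{*12})_{ij}\le4\mu/3$.

\emph{Part (i).} Take $\mu=\sqrt{\log p/n}$, and let $\varepsilon_j$ be column $j$ of $\mathbb X-\mathbb Y\eta_*$. By (F1), with probability at least $1/2$, all entries of the vectors $\mathbb Y'\varepsilon_j/n$ and all the differences $\varepsilon_i'\varepsilon_j/n-\Delta_{*ij}$ are at most $C\mu$ in absolute value. On this event $\lambda_j\ge4\|\mathbb Y'\varepsilon_j\|_\infty$. Comparing the lasso objective at the estimate and at the truth gives $\|\hat\eta_{\cdot j}\|_1\le3\|\eta_{*\cdot j}\|_1\le3$.

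The first $p_1$ columns of $\hat\eta$ are therefore zero, and $\|S_{12}\|_\infty\le C\mu\le\gamma$. The block diagonal matrix obtained by solving \eqref{glasso} on each set of predictors then satisfies the optimality conditions of the full problem, so it is the solution \cite{wfs11,mh12}. Consequently the first $p_1$ rows of $I_{L1}$ are zero. Its squared Frobenius error is at least $\|HU\|_F^2/4=K\mu^2/4$.

\emph{Part (ii).} Now $S$ is computed from the true errors. Take $\mu=C\sqrt{\log p/n}$, with $C\ge1$ large enough that $\|S-\Delta_*\|_\infty\le\mu/2$ with probability at least $0.99$. On this event $\|S-I\|_F\le Cp\mu$. Since $n\ge p^5$, we have $p^2\mu^2=o(n^{-1/2})$ as $q\to\infty$.

Write the solution of \eqref{glasso} as $I+\Xi$. For any symmetric $\Xi$ with $\|\Xi\|\le1/2$, the objective at $I+\Xi$ exceeds that at $I$ by at least $\|\Xi\|_F^2/4-\|S-I\|_F\|\Xi\|_F$. By convexity, the solution has $\|\Xi\|_F\le4\|S-I\|_F$ for every $\gamma$. Hence $(I+\Xi)^{-1}=I-\Xi+F$ with $\|F\|_F\le Cp^2\mu^2$.

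Let ${\rm soft}_\gamma(x)={\rm sign}(x)(|x|-\gamma)_+$. The optimality conditions give $\Xi_{12}={\rm soft}_\gamma(F_{12}-S_{12})$. The first $p_1$ rows of $\hat\beta_\gamma$ are $\Xi_{12}U(2I+U'\Xi_{22}U)^{-1}$. Thus, uniformly in $\gamma$,
\begin{equation}\label{linear}
2\|\hat\beta_\gamma-\beta_*\|_F\ge\|\{{\rm soft}_\gamma(S_{12})-H\}U\|_F-o(n^{-1/2}).
\end{equation}

Put $\gamma_0=1/(40\sqrt n)$, and first consider $\gamma\ge\gamma_0$. On the support of $H$ the entries of $S_{12}$ are at least $\mu/2\ge\gamma_0$, so thresholding lowers each by at least $\gamma_0$. The sum of the entries of $S_{12}-H$ over this support has variance at most $CK/n$. Its mean is at most $\sqrt K\|\Delta_{*12}-H\|_F\le2\sqrt K\|H\|_F^3=o(\sqrt{K/n})$. Since $K\ge q_1$ is large, the sum is at most $K\gamma_0/2$ with probability at least $0.99$. In that case
$$
\langle\{{\rm soft}_\gamma(S_{12})-H\}U,\ HU\rangle=\langle{\rm soft}_\gamma(S_{12})-H,\ H\rangle\le-\mu K\gamma_0/2.
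$$
As $\|HU\|_F=\mu\sqrt K$, the norm on the right of \eqref{linear} is at least $\gamma_0\sqrt K/2$ for all $\gamma\ge\gamma_0$.

Next consider $\gamma<\gamma_0$. Let $U_2$ consist of the last $q_2=q-q_1$ columns of $U$, so that $HU_2=0$. The errors in the corresponding blocks are independent standard Normal variables, independent of all other errors. Given the errors of the first $p_1$ predictors, the columns of $S_{12}U_2$ are independent $N_{p_1}(0,S_{11}/n)$ vectors. With probability at least $0.99$ we have $S_{11}\succeq I/2$. A chi-squared tail bound then gives $\|S_{12}U_2\|_F\ge\frac12\sqrt{p_1q_2/n}$ with probability at least $0.98$.

Put $J_u={\rm sign}(S_{12})1(|S_{12}|>u)$, entrywise, so that $S_{12}-{\rm soft}_\gamma(S_{12})=\int_0^\gamma J_u\,du$. Under the same conditioning, the entries of a row of $J_u$ in these blocks are independent, centered and bounded by one. Hence $\E\|J_uU_2\|_F^2\le p_1q_2$, and
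$$
\E\sup_{\gamma\le\gamma_0}\|\{S_{12}-{\rm soft}_\gamma(S_{12})\}U_2\|_F\le\gamma_0\sqrt{p_1q_2}.
$$
By Markov's inequality, the supremum is at most $\frac14\sqrt{p_1q_2/n}$ with probability at least $0.9$. The norm on the right of \eqref{linear} is then at least $\frac14\sqrt{p_1q_2/n}\ge\frac18\sqrt{pd/n}$ for all $\gamma<\gamma_0$. The events used in the two cases hold together with probability greater than $1/2$, which completes the proof.
\end{proof}

\end{document}
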